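\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\mbr}{{\mathbb R}}
\newcommand{\mbe}{{\mathbb E}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\bp}{{\mathbf P}}

\begin{document}

\title[Great Spheres in Wiener Space]{A Structure Theorem and the Gaussian Limit for Great Spheres in Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Besicovitch--Federer structure theorem in every finite codimension $m$ for abstract Wiener spaces. A Borel set that meets almost every random great $(m+1)$-sphere in a set of $\sigma$-finite length splits into a part covered by countably many Cameron--Martin Lipschitz graphs and a part that almost every great $m$-sphere misses. On the first part, Gaussian surface integrals of integrable functions obey a Crofton formula and are almost sure limits of integrals over slices of high-dimensional random spheres.
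\end{abstract}

\maketitle

\section{Introduction}

Integral geometry in $\mbr^N$ studies a set through its intersections with affine subspaces. Crofton's formula computes the area of a surface by counting such intersections. The structure theorem of Besicovitch and Federer \cite{Fed,Mat} says what the count detects: for a set of finite Hausdorff measure, it detects the rectifiable part and nothing else.

In infinite dimensions the Gaussian Radon transform \cite{HS} integrates a function over a closed affine subspace $L$ against a Gaussian measure $\mu_L$. Peterson and Sengupta \cite{PS} showed that, in finite codimension and for suitable functions of finitely many variables, this integral is a limit of means over slices of the spheres $S^{N-1}(\sqrt N)$. Their theorem invites us to regard Wiener space as a sphere, and to ask whether it has the integral geometry of a sphere. We show that it has both a Crofton formula and a structure theorem, once one tests sets against its own great spheres.

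\subsection{Summary description of results}
Let $B$ be an abstract Wiener space with Gaussian measure $\gamma$ and Cameron--Martin space $H$. Let $G_0,G_1,\ldots$ be independent with law $\gamma$. For each $a$ in the unit sphere $S^k\subset\mbr^{k+1}$ the point
\[
Ga=a_0G_0+\cdots+a_kG_k
\]
again has law $\gamma$. We call $a\mapsto Ga$ a random \emph{great $k$-sphere}. The \emph{slice} of a Borel set $E\subset B$ is $E_G=\{a\in S^k:Ga\in E\}$. Taking $k=m$, we define the \emph{Crofton measure} of codimension $m$:
\begin{equation}\label{E:crofton}
\ci^m(E)=\tfrac12\,\mbe\,\#\{a\in S^m: Ga\in E\}.
\end{equation}
No basis, defining function or norm enters this definition.

On the graph of an $H$-Lipschitz map, $\ci^m$ is Gaussian surface measure (Theorem \ref{T:crofton}). Call a Borel set $R$ \emph{rectifiable} if countably many such graphs of codimension $m$ cover it. For every $f$ that is $\ci^m$-integrable over $R$ we have, almost surely (Theorem \ref{T:limit}),
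\begin{equation}\label{E:limit}
\lim_{N\to\infty}\frac1{s_{N-m}}\int_{\{a\in S^N:\,Ga\in R\}}f(Ga)\,d\ch^{N-m}(a)=\int_R f\,d\ci^m .
\end{equation}
Here $\ch^d$ is Hausdorff measure and $s_d=\ch^d(S^d)$.

The main result is Theorem \ref{T:main}. \emph{If the slice of a Borel set $E$ by almost every great $(m+1)$-sphere has $\sigma$-finite length, then $E$ is the union of a rectifiable set of codimension $m$ and a set that almost every great $m$-sphere misses.} Its hypothesis concerns one-dimensional sets and does not mention $H$. Indeed, almost surely no two distinct points of a great sphere differ by an element of $H$. The conclusion nevertheless gives Lipschitz control in all the directions of $H$ at once.

\subsection{Related literature}
The spherical limit for the Gaussian Radon transform was proved for hyperplanes in \cite{Sen} and in finite codimension in \cite{PS}. It was extended to further classes of functions of finitely many variables in \cite{PS2,Alam}. These papers use fixed spheres inside $H$, whereas ours are random. So (\ref{E:limit}) does not contain their theorems, but it applies to curved sets and to all integrable functions.

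Gaussian surface measures have been constructed from defining functions or charts; see Airault and Malliavin \cite{AM}, Da Prato, Lunardi and Tubaro \cite{DLT}, and the recent work \cite{WYZ}. Feyel and de La Pradelle \cite{FP} defined Hausdorff measures of finite codimension by slicing along finite-dimensional subspaces of $H$. Hino \cite{Hino} used them to represent perimeter. The closest earlier rectifiability result we know is that of Ambrosio, Miranda and Pallara \cite{AMP}, who showed that the perimeter measure of a set of finite perimeter is carried by Sobolev graphs. Our sets have any finite codimension and need not be boundaries. Subsection \ref{ss:example} shows that the structure theorem fails if size is measured, as in \cite{Hino}, along an exhaustion of $H$.

For sets of finite \emph{dimension} the known results are negative. The Besicovitch--Federer theorem fails in Hilbert space (De Pauw \cite{DP}) and in every infinite-dimensional Banach space (Bate, Cs\"ornyei and Wilson \cite{BCW}). We know of no earlier version for sets of finite codimension.

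Several of our tools are borrowed. Great circles in Gaussian space are the rotation device of Maurey and Pisier \cite{Pis}, and Kane \cite{Kane} used them to bound Gaussian surface area. Theorem \ref{T:crofton} is a Kac--Rice computation; for smooth sets, formulas of this kind belong to the Gaussian kinematic theory of Taylor and Adler \cite{TA} and Taylor and Vadlamani \cite{TV}. White \cite{White} derived Federer's theorem from the one-dimensional case by slicing. Lusin-type Lipschitz approximation of Gaussian Sobolev functions is due to Ambrosio, Bru\`e and Trevisan \cite{ABT} and Shaposhnikov \cite{Sha}. Lemma \ref{L:lusin} is a variant that needs no integrability.

\section{The Gaussian Limit of Spherical Surface Integrals}

Throughout, $B$ is a separable Banach space, $H$ is infinite-dimensional, $B^*\subset H\subset B$, and $m\geq1$ is an integer. The norm of $H$ is written $|\cdot|$. We regard $G=(G_0,\ldots,G_k)$ as a linear map $\mbr^{k+1}\to B$. The basic symmetry is that
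\begin{equation}\label{E:rot}
GO\hbox{ has the same law as $G$, for every }O\in O(k+1).
\end{equation}
The standard basis of $\mbr^{k+1}$ is $e_0,\ldots,e_k$. For $m\le k$ we view $S^m\subset S^k$ and $O(m+1)\subset O(k+1)$ by means of the first $m+1$ coordinates.

Let $V\subset H$ be a subspace of dimension $m$. The orthogonal projection onto $V$ extends to a Borel linear map $\pi$, defined on a Borel linear subspace of $B$ of full measure. If $V\subset B^*$ we take the continuous extension to $B$. Put $Y=\ker\pi$ and $x^\perp=x-\pi x$. Then $\gamma=\gamma_V\otimes\gamma_Y$, where $\gamma_V$ is standard Gaussian on $V$ and $\gamma_Y$ has Cameron--Martin space $V^\perp$.

A Borel map $\phi:Y\to V$ is \emph{$H$-Lipschitz} if $|\phi(y+h)-\phi(y)|\le C|h|$ for all $y\in Y$ and $h\in V^\perp$. Maps on $B$ are treated likewise. Such a map has a bounded derivative $D\phi$ almost everywhere and lies in $W^{1,p}(\gamma_Y)$ for every $p<\infty$ \cite[Section 5.11]{Bog}. The \emph{Gaussian surface measure} $\sigma_\phi$ of its graph is defined by
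\begin{equation}\label{E:area}
\int f\,d\sigma_\phi=\int_Y f\bigl(y+\phi(y)\bigr)\,e^{-|\phi(y)|^2/2}\sqrt{\det\bigl(I+D\phi\, D\phi^*\bigr)(y)}\;d\gamma_Y(y).
\end{equation}
With this normalization a linear subspace has mass $1$.

As usual for sets of finite codimension, we have to use a good representative of $\phi$. Choose smooth cylinder maps $\phi_n$ with
\begin{equation}\label{E:approx}
\|\phi_n-\phi\|_{W^{1,n}(\gamma_Y)}\le 2^{-n}.
\end{equation}
A \emph{Lipschitz graph of codimension $m$} is any set of the form
\begin{equation}\label{E:graph}
\Gamma=\{y+\phi(y): y\in Y,\ \phi_n(y)\to\phi(y)\}.
\end{equation}
Only a $\gamma_Y$-null set of points $y$ has been discarded, so $\Gamma$ carries $\sigma_\phi$.

A Borel set is \emph{rectifiable of codimension $m$} if it lies in a countable union of such graphs. A Borel set $E$ is \emph{purely unrectifiable in codimension $m$} if $\sigma_\phi(E)=0$ for all $V$ and $\phi$ as above. In finite dimensions, \emph{countably $d$-rectifiable} means covered, up to an $\ch^d$-null set, by countably many $d$-dimensional $C^1$ submanifolds.

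\begin{theorem}\label{T:crofton}
Let $\Gamma$ be the Lipschitz graph (\ref{E:graph}) and let $k\ge m$. Then the slice $\Gamma_G\subset S^k$ is almost surely countably $(k-m)$-rectifiable, and for every Borel function $f\geq0$,
\begin{equation}\label{E:kin}
\mbe\int_{\Gamma_G}f(Ga)\,d\ch^{k-m}(a)=s_{k-m}\int f\,d\sigma_\phi .
\end{equation}
In particular, the restriction of $\ci^m$ to $\Gamma$ is $\sigma_\phi$.
\end{theorem}

\begin{theorem}\label{T:limit}
Let $R$ be rectifiable of codimension $m$ and let $f$ be a Borel function with $\int_R|f|\,d\ci^m<\infty$. Then (\ref{E:limit}) holds almost surely and in $L^1$.
\end{theorem}

Consider a closed affine subspace $L\subset H$ of codimension $m$, with nearest point $p_L$ to the origin. Take $V=(L-p_L)^\perp$ and $\phi=\phi_n=p_L$. Then $\sigma_\phi=e^{-|p_L|^2/2}\mu_L$, and $\Gamma_G$ is the intersection of $S^N$ with the affine subspace $\{\sum_i a_i\pi G_i=p_L\}$. Dividing (\ref{E:limit}) by its case $f=1$, we see that the normalized means of $f(Ga)$ over these slices converge almost surely to the Gaussian Radon transform $\int f\,d\mu_L$, for every $f\in L^1(\mu_L)$.

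We use three facts about a Borel set $A\subset X\times S^k$, with $X$ a Polish space. First, $x\mapsto\ch^d(A_x)$ is universally measurable \cite{Del}. Second, so is the set of $x$ for which $A_x$ is countable \cite[29.19]{Kec}. Third, if all the $A_x$ are countable, then $A$ is a countable disjoint union of Borel graphs. This is the Lusin--Novikov theorem \cite[18.10]{Kec}, and it holds with any Polish space in place of $S^k$. The first fact gives meaning to the expectations above and shows that $\ci^m$ is a Borel measure.

\section{Spherical Slices of Graphs}

In this section we prove Theorem \ref{T:crofton}. An $H$-Lipschitz map need not be Lipschitz along a great sphere, but it is regular enough there for the coarea formula.

\subsection{Restriction to a great sphere}
Write $G^\perp=(G_0^\perp,\ldots,G_k^\perp)$. This is a random great $k$-sphere for $\gamma_Y$.

\begin{lemma}\label{L:restrict}
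Let $\phi$ and $\phi_n$ be as in (\ref{E:approx}), and let $1\le k<p<\infty$. Almost surely the maps $a\mapsto\phi_n(G^\perp a)$ converge uniformly and in $W^{1,p}(S^k)$ to a map $\psi$. For almost every $a$, and any orthonormal basis $b_1,\ldots,b_k$ of $a^\perp$, the following holds. Conditionally on $G^\perp a=y$, we have $\psi(a)=\phi(y)$, and the vectors $d\psi(a)b_i$ are independent centered Gaussians with covariance $D\phi(y)D\phi(y)^*$.
\end{lemma}

\begin{proof}
By (\ref{E:rot}), the points $G^\perp a,G^\perp b_1,\ldots,G^\perp b_k$ are independent with law $\gamma_Y$. For a smooth cylinder map $\chi$ in place of $\phi$, the description of the conditional law therefore follows from the chain rule. It gives
\[
\mbe\|\chi\circ G^\perp\|^p_{W^{1,p}(S^k)}\le C\|\chi\|^p_{W^{1,p}(\gamma_Y)}.
\]
Apply this to $\chi=\phi_{n+1}-\phi_n$. The norms are summable by (\ref{E:approx}), so we obtain almost sure convergence in $W^{1,p}(S^k)$. Morrey's inequality gives uniform convergence. For each fixed $a$ the values and derivatives also converge almost surely, and the conditional laws pass to the limit.
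\end{proof}

The lemma and its proof apply equally to $H$-Lipschitz maps $B\to\mbr^d$.

\subsection{Proof of Theorem \ref{T:crofton}}
We may enlarge $\Gamma$ to the graph of $\lim_n\phi_n$, taken over all points where the limit exists. Put $\xi_i=\pi G_i$ and $\Xi a=\sum_ia_i\xi_i$. Then $\Xi$ is a standard Gaussian matrix, independent of $G^\perp$. Fix $G^\perp$ so that the convergence in Lemma \ref{L:restrict} holds. We have
\[
\Gamma_G=\{a\in S^k:\psi(a)=\Xi a\}.
\]
Let $q$ be the density of $\gamma_V$, and put $J(T)=\sqrt{\det TT^*}$. We claim that for Borel $g\geq0$,
\begin{equation}\label{E:rice}
\mbe_\Xi\int_{\Gamma_G}g\,d\ch^{k-m}
=\int_{S^k}g(a)\,q(\psi(a))\,\mbe_\Xi J\bigl(d\psi(a)-\Xi|_{a^\perp}\bigr)\,d\ch^k(a).
\end{equation}

The sets $\{a_i\ne0\}$ cover $S^k$, so by symmetry we may work in $\{a_0\neq0\}$. There $\Gamma_G$ is the level set $\{w=\xi_0\}$ of the map
\[
w(a)=\frac1{a_0}\Bigl(\psi(a)-\sum_{i\ge1}a_i\xi_i\Bigr).
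\]
The coarea formula holds for continuous maps into $\mbr^m$ of class $W^{1,p}_{\rm loc}$ with $p>m$ \cite{MSZ}. Hence the mean over $\xi_0$ of the integral on the left of (\ref{E:rice}) is $\int g\,q(w)J(dw)\,d\ch^k$.

Differentiating $a_0w(a)+\sum_{i\geq1}a_i\xi_i=\psi(a)$ shows that $a_0\,dw(a)$ is $d\psi(a)-\Xi|_{a^\perp}$ evaluated at $\xi_0=w(a)$. Moreover $|a_0|^{-m}q(w(a))$ is the conditional density of $\Xi a$ at $\psi(a)$, given $\xi_1,\ldots,\xi_k$. Averaging $q(w)J(dw)$ over $\xi_1,\ldots,\xi_k$ thus gives
\[
q(\psi(a))\;\mbe\bigl[J(d\psi(a)-\Xi|_{a^\perp})\bigm|\Xi a=\psi(a)\bigr].
\]
Since $\Xi|_{a^\perp}$ is independent of $\Xi a$, this proves (\ref{E:rice}).

Now take $g(a)=f(G^\perp a+\psi(a))$ and average over $G^\perp$. Given $G^\perp a=y$, the matrix $d\psi(a)-\Xi|_{a^\perp}$ has independent centered Gaussian columns with covariance $I+D\phi(y)D\phi(y)^*$. The mean of $J$ is therefore a constant times the square root in (\ref{E:area}). This proves (\ref{E:kin}) up to a factor depending only on $k$ and $m$. The case $\phi=0$, $f=1$, in which $\Gamma_G$ is a great $(k-m)$-sphere of $S^k$, fixes the factor.

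Finally, $w$ is differentiable almost everywhere because $p>k$. By the coarea formula, for almost every $\xi_0$ it has a derivative of rank $m$ at $\ch^{k-m}$-almost every point of $\{w=\xi_0\}$. At such a point the tangent cone of the level set lies in the kernel of the derivative. These points form a countably $(k-m)$-rectifiable set by \cite[Lemma 15.13]{Mat}; for $k=m$ they are isolated. \qed

\section{Limit of Spherical Integrals}

The classical Crofton formula on $S^N$ \cite[3.2.48]{Fed} says that, for a countably $(N-m)$-rectifiable Borel set $A$ and a Borel function $g\ge0$,
\begin{equation}\label{E:sphcrofton}
\frac1{s_{N-m}}\int_Ag\,d\ch^{N-m}=\frac12\int_{O(N+1)}\ \sum_{a\in A\cap OS^m}g(a)\,dO .
\end{equation}
Here and below, invariant measures on compact groups and their cosets have mass $1$.

\begin{proof}[Proof of Theorem \ref{T:limit}]
We may suppose that $f\geq0$. Let $X_N(G)$ be the quantity under the limit in (\ref{E:limit}). By (\ref{E:crofton}), $\mbe X_m=\int_Rf\,d\ci^m<\infty$. By Theorem \ref{T:crofton}, formula (\ref{E:sphcrofton}) applies almost surely to $A=R_G$, and so
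\[
X_N(G)=\int_{O(N+1)}X_m(GO)\,dO=\mbe[X_m\mid\mathcal G_N].
\]
Here $\mathcal G_N$ is the $\sigma$-algebra of events in $(G_0,G_1,\ldots)$ that are invariant under $O(N+1)$. These $\sigma$-algebras decrease with $N$. Their intersection consists of exchangeable events, so it is trivial by the Hewitt--Savage law. The convergence theorem for reverse martingales completes the proof.
\end{proof}

\section{The Structure Theorem in Abstract Wiener Spaces}

We now pass from graphs to general Borel sets.

\begin{theorem}\label{T:main}
Let $E\subset B$ be a Borel set. Suppose that for almost every $G\in B^{m+2}$ the slice $E_G\subset S^{m+1}$ has $\sigma$-finite $\ch^1$ measure. Then $E$ is the disjoint union of Borel sets $R$ and $U$, where $R$ is rectifiable of codimension $m$ and $\ci^m(U)=0$. Moreover:
\begin{itemize}
\item[(i)] $E$ is purely unrectifiable in codimension $m$ if and only if almost every great $m$-sphere misses $E$;
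\item[(ii)] for each $k>m$ and almost every great $k$-sphere, $R_G$ is countably $(k-m)$-rectifiable, while $U_G$ meets every countably $(k-m)$-rectifiable set in an $\ch^{k-m}$-null set;
\item[(iii)] the slices $E_G\subset S^{m+1}$ are almost surely countably $1$-rectifiable if and only if the slices $U_G\subset S^{m+1}$ almost surely have length zero.
\end{itemize}
\end{theorem}

By (ii), one decomposition of $E$ yields the classical decomposition of almost all its slices, in all dimensions. By (iii), any criterion for the rectifiability of a set of finite length becomes a criterion in Wiener space.

The proof studies the points where a great $m$-sphere meets $E$. We show that they move in a Lipschitz and nondegenerate way when $G_0$ is translated along a suitable $m$-dimensional subspace $V\subset H$. We then invert this dependence, and obtain $E$ as a union of graphs with values in $V$. Three lemmas used on the way are proved in Section \ref{s:lemmas}.

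\subsection{The intersection points}
Let $\widehat G$ be a random great $2m$-sphere. By (\ref{E:rot}) and Fubini's theorem, almost surely the set $E_{\widehat G}\subset S^{2m}$ meets almost every great $(m+1)$-sphere of $S^{2m}$ in $\sigma$-finite length. Lemma \ref{L:finite} then shows:
\begin{equation}\label{E:dec}
\parbox{0.82\textwidth}{almost surely, $E_{\widehat G}$ is covered by countably many $m$-dimensional $C^1$ submanifolds $M_l$ and a set that almost every great $m$-sphere of $S^{2m}$ misses.}
\end{equation}
We use the $M_l$ only for fixed $\widehat G$, so they need not be chosen measurably.

For the rest of the proof $G=(G_0,\ldots,G_m)$. Almost every great $m$-sphere of $S^{2m}$ is transversal to each $M_l$ (Lemma \ref{L:frames}), and transversal intersections are isolated. Thus $E_G\subset S^m$ is countable for all $G$ in a Borel set of full measure. The Lusin--Novikov theorem gives Borel sets $\Omega_j\subset B^{m+1}$ and Borel maps
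\[
\alpha_j:\Omega_j\to S^m,\qquad j=1,2,\ldots,
\]
which list the points of $E_G$ without repetition for those $G$. We set $\alpha_j=0$ off $\Omega_j$. For Borel $A\subset E$,
\begin{equation}\label{E:sum}
\ci^m(A)=\frac12\sum_j{\mathbb P}\bigl(G\in\Omega_j,\ G\alpha_j(G)\in A\bigr).
\end{equation}
A randomly rotated countable set misses the equator $\{a_0=0\}$. So, by (\ref{E:rot}), almost surely every $a\in E_G$ has $a_0\neq0$.

\subsection{The sphere seen from an intersection point}
Define a measure $\bp$ on pairs $(x,y)\in B\times B^m$ by
\begin{equation}\label{E:palm}
\int f\,d\bp=\mbe\sum_{a\in E_G}\int_{\{O\in O(m+1):\,Oe_0=a\}}f(GO)\,dO .
\end{equation}
Thus $x=Ga$ is a point of $E$, and $y$ is a tangent frame of the sphere at that point. The measure $\bp$ is a countable sum of finite measures, so it has the same null sets as some finite measure. Let $\nu$ be the $x$-marginal of that finite measure.

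In infinite dimensions one might fear that, given $x$, the frame $y$ is singular with respect to $\gamma^m$. The next result excludes this.

\begin{prop}\label{P:palm}
The measures $\bp$ and $\nu\otimes\gamma^m$ have the same null sets.
\end{prop}

\begin{proof}
Let $\mathcal N$ be a Borel set of triples $(x,y,z)\in B\times B^m\times B^m$. By (\ref{E:rot}),
\[
(\bp\otimes\gamma^m)(\mathcal N)=\mbe\int_{O(2m+1)}\ \sum_{a\in S^m:\,Ta\in E_{\widehat G}}\ \int_{\{Oe_0=a\}}1_{\mathcal N}(\widehat GTO)\,dO\,dT,
\]
where $O$ still ranges in $O(m+1)$. Fix $\widehat G$ as in (\ref{E:dec}). By Lemma \ref{L:frames}, the expression inside the expectation vanishes exactly when, for each $l$, the set
\[
\{W\in O(2m+1):We_0\in M_l\cap E_{\widehat G},\ \widehat GW\in\mathcal N\}
\]
is null in the manifold $\{W:We_0\in M_l\}$. Exchanging the columns $1,\ldots,m$ of $W$ with the columns $m+1,\ldots,2m$ is a diffeomorphism of this manifold, and it fixes $We_0$. Hence the exchange of $y$ and $z$ preserves the null sets of $\bp\otimes\gamma^m$.

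Now let $A\subset B\times B^m$ be Borel. Then $\bp(A)=0$ if and only if $\{(x,y)\in A\}$ is $\bp\otimes\gamma^m$-null. This happens if and only if $\{(x,z)\in A\}$ is null, which means that $(\nu\otimes\gamma^m)(A)=0$.
\end{proof}

\subsection{Tilting the sphere}
Let $Z_1,\ldots,Z_m$ be further independent points with law $\gamma$.

\begin{prop}\label{P:tilt}
Almost surely on $\{G\in\Omega_j\}$, each of the $m$ maps
\[
\theta\mapsto\alpha_j(G_0\cos\theta+Z_i\sin\theta,\,G_1,\ldots,G_m)
\]
has an approximate derivative $\ell_i$ at $\theta=0$, and $\ell_1,\ldots,\ell_m$ are linearly independent.
\end{prop}

\begin{proof}
The assertion is a Borel property of $(G,Z)\in B^{2m+1}$. By (\ref{E:rot}) it suffices to fix $\widehat G$ as in (\ref{E:dec}) and prove it for $(G,Z)=\widehat GT$, for almost every $T\in O(2m+1)$. Write $\alpha(T)=\alpha_j(G)$. Let $\rho^i_\theta$ be the rotation of the plane spanned by $e_0,e_{m+i}$ that takes $e_0$ to $e_0\cos\theta+e_{m+i}\sin\theta$. The maps in question are $\theta\mapsto\alpha(T\rho^i_\theta)$.

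For almost every $T$ with $G\in\Omega_j$, the point $T\alpha(T)$ is a transversal intersection of $TS^m$ with some $M_l$. By the implicit function theorem, these $T$ fall into countably many Borel pieces with the following property. On each piece, $\alpha$ agrees with a $C^1$ map $\beta$ into $S^m$, defined on an open set, such that $T\beta(T)$ lies in a fixed $M_l$.

For almost every $T$ in a piece, $\theta=0$ is a density point of the set of $\theta$ for which $T\rho^i_\theta$ lies in that piece. This follows from Lebesgue's density theorem and the invariance of Haar measure. So $\ell_i$ exists and equals the derivative of $\beta(T\rho^i_\theta)$. Differentiating $T\rho^i_\theta\,\beta(T\rho^i_\theta)\in M_l$ gives, with $a=\alpha(T)$,
\begin{equation}\label{E:tangent}
T(\ell_i+a_0e_{m+i})\in{\rm Tan}(M_l,Ta).
\end{equation}

Suppose the $\ell_i$ are dependent. Since $a_0\ne0$, (\ref{E:tangent}) shows that the span of $Te_{m+1},\ldots,Te_{2m}$ contains a nonzero tangent vector of $M_l$ at $Ta$. The same is then true of every frame $W=TO$ with $O\in O(m+1)$ and $Oe_0=a$. Two generic $m$-dimensional subspaces of a $2m$-dimensional space meet only in $0$, so such frames form a null subset of $\{W:We_0\in M_l\}$. By Lemma \ref{L:frames}, only a null set of $T$ is affected.
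\end{proof}

\subsection{Translating the sphere}
Fix an orthonormal basis of $H$ contained in $B^*$. Let $\mathcal V$ be the countable family of subspaces spanned by $m$ of its vectors. For $V\in\mathcal V$, let $\Omega_{j,V}$ be the Borel set of those $G\in\Omega_j$ for which
\[
V\ni h\mapsto\alpha_j(G_0+h,G_1,\ldots,G_m)
\]
has an injective approximate derivative at $h=0$.

\begin{prop}\label{P:translate}
The sets $\Omega_{j,V}$, $V\in\mathcal V$, cover almost all of $\Omega_j$.
\end{prop}

\begin{proof}
Fix $G_1,\ldots,G_m$ outside a null set, and put $u=\alpha_j(\,\cdot\,,G_1,\ldots,G_m)$. By Proposition \ref{P:tilt} and Lemma \ref{L:lusin}, almost all of the corresponding section of $\Omega_j$ is covered by countably many compact sets $K$, on each of which $u$ agrees with an $H$-Lipschitz map $\tilde u$. By the last assertion of that lemma, the independent vectors $\ell_1,\ldots,\ell_m$ lie in the range of $D\tilde u(G_0)$. So $D\tilde u(G_0)$ is injective on some $V\in\mathcal V$, for almost every $G_0\in K$ in the section.

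By Fubini's theorem, almost every $G_0\in K$ is a density point of $K\cap(G_0+V)$ at which $\tilde u|_{G_0+V}$ is differentiable with derivative $D\tilde u(G_0)|_V$. This is then the approximate derivative of $u$ along $V$.
\end{proof}

\subsection{From intersection points to graphs}
Fix $j$ and $V\in\mathcal V$, with $\pi$ and $Y$ as in Section 2. In this subsection all laws are restricted to the event $G\in\Omega_{j,V}$. Put
\[
a=\alpha_j(G),\qquad x=Ga,\qquad v=\pi G_0,\qquad g=(G^\perp,\pi G_1,\ldots,\pi G_m).
\]
We identify $G$ with $(v,g)$. Before the restriction, $v$ and $g$ are independent.

The points at which a Borel map on $\mbr^m$ has an injective approximate derivative can be split into countably many Borel sets on which the map is bi-Lipschitz (compare \cite[3.1.8, 3.2.2]{Fed}). Therefore:
\begin{equation}\label{E:bilip}
\parbox{0.82\textwidth}{for every $g$, the set $\{v:(v,g)\in\Omega_{j,V}\}$ is a countable union of Borel pieces on which $v\mapsto a$ is bi-Lipschitz.}
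\end{equation}
Both $V$ and $S^m$ have dimension $m$. So the law of $(g,a)$ is absolutely continuous with respect to the product of the Gaussian law of $g$ and the uniform measure on $S^m$. Let $b$ be a uniformly chosen unit vector orthogonal to $a$. Since $x^\perp=G^\perp a$, (\ref{E:rot}) yields
\begin{equation}\label{E:ac}
{\rm law}(x^\perp,G^\perp b)\ll\gamma_Y\otimes\gamma_Y .
\end{equation}

\begin{prop}\label{P:borel}
The law of $x$ is carried by countably many graphs of Borel maps $Y\to V$.
\end{prop}

\begin{proof}
Choose $O\in O(m+1)$ uniformly subject to $Oe_0=a$, and write $GO=(x,y)$. Consider the measure obtained from (\ref{E:palm}) by letting $f$ depend on $O$ as well as on $GO$. By (\ref{E:rot}) it is invariant under left translation of $O$, so it equals $\bp\otimes dO$. It dominates the law of $(x,y,O)$. By Proposition \ref{P:palm},
\[
{\rm law}(x,y,O)\ll\nu\otimes\gamma^m\otimes dO .
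\]
For $1\le i\le m$ we have
\[
\pi G_i=a_i\,\pi x+\sum_{l=1}^mO_{il}\,\pi y_l ,
\]
and the matrix $(O_{il})_{1\le i,l\le m}$ has determinant $\pm a_0\neq0$. So for fixed $x$ and $O$, the passage from $(\pi y_l)$ to $(\pi G_i)$ is an invertible affine map of $V^m$. Setting
\[
\omega=(O,\,y^\perp,\,\pi G_1,\ldots,\pi G_m),\qquad \lambda=dO\otimes\gamma_Y^m\otimes\gamma_V^m,
\]
we conclude that ${\rm law}(x,\omega)\ll\nu\otimes\lambda$.

When $a_0\ne0$ the pair $(x,\omega)$ determines $G$ and $a=Oe_0$. Let $\mathcal S$ be the Borel set of such pairs for which $G\in\Omega_{j,V}$ and $\alpha_j(G)=a$. It carries the law of $(x,\omega)$. The smaller datum $(x^\perp,\omega)$ already determines $g$ and $a$. By (\ref{E:bilip}) it leaves only countably many values of $v$, and hence of $\pi x$. For each fixed $\omega$, the Lusin--Novikov theorem therefore shows that $\mathcal S^\omega=\{x:(x,\omega)\in\mathcal S\}$ is covered by countably many Borel graphs over $Y$.

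By absolute continuity, $\lambda\{\omega:x\in\mathcal S^\omega\}>0$ for almost every $x$ under its law. Draw $\omega_1,\omega_2,\ldots$ independently from $\lambda$. By Fubini's theorem, $\bigcup_n\mathcal S^{\omega_n}$ almost surely carries the law of $x$.
\end{proof}

\begin{prop}\label{P:lip}
The law of $x$ is carried by countably many Lipschitz graphs of codimension $m$.
\end{prop}

\begin{proof}
By Proposition \ref{P:borel} we may fix a Borel map $\phi:Y\to V$ and restrict further to the event $\pi x=\phi(x^\perp)$. Fix $g$ and one of the pieces in (\ref{E:bilip}). Let $D\subset S^m$ be the set of points $a$ that arise from this piece and this event. On $D$ the inverse map $v(a)$ is Lipschitz, and so is
\[
\phi(G^\perp a)=a_0\,v(a)+\sum_{i=1}^ma_i\,\pi G_i .
\]
For almost every $(a,b)$ with $a\in D$, the point $\theta=0$ is a density point of $\{\theta:a\cos\theta+b\sin\theta\in D\}$. Hence the pair $(x^\perp,G^\perp b)$ is almost surely tame for $\phi$, in the sense of subsection \ref{ss:lusin}.

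Let $X\subset Y$ be the set associated with $\phi$ in Lemma \ref{L:lusin}. The tame pairs whose first member lies outside $X$ form a $\gamma_Y\otimes\gamma_Y$-null set. So (\ref{E:ac}) gives $x^\perp\in X$ almost surely. Apply that lemma on $(Y,\gamma_Y)$. Outside a $\gamma_Y$-null set, $X$ is covered by countably many sets on which $\phi$ agrees with an $H$-Lipschitz map. Passing to the graphs (\ref{E:graph}) of these maps discards another $\gamma_Y$-null set. By (\ref{E:ac}), $x^\perp$ almost surely avoids both null sets.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}
Let $R$ be the part of $E$ covered by the graphs in Proposition \ref{P:lip}, for all $j$ and $V$, and put $U=E\setminus R$. By (\ref{E:sum}) and Proposition \ref{P:translate}, $\ci^m(U)=0$.

If $E$ is purely unrectifiable, Theorem \ref{T:crofton} gives $\ci^m(R)=0$, and so $\ci^m(E)=0$. Conversely, that theorem gives $\sigma_\phi(E)\le\ci^m(E)$ for every $\phi$. This proves (i).

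The assertion about $R_G$ in (ii) is contained in Theorem \ref{T:crofton}. Since $\ci^m(U)=0$, (\ref{E:rot}) shows that almost surely $U_G$ misses almost every great $m$-sphere of $S^k$. The assertion about $U_G$ now follows from (\ref{E:sphcrofton}). Finally, (iii) follows from (ii) with $k=m+1$. \qed

\subsection{The role of the hypothesis}\label{ss:example}
Let $H_1\subset H_2\subset\cdots$ be finite-dimensional subspaces of $B^*$ whose union is dense in $H$. The corresponding Hausdorff--Gauss measure of codimension one is an increasing limit. Its $n$th term is the Gaussian average of the weighted spherical Hausdorff measures of the sections parallel to $H_n$ \cite{FP,Hino}. Finiteness of this measure cannot replace the hypothesis of Theorem \ref{T:main}.

To see this, take $H=l^2$, $B=\{x:\sum_nx_n^2/n^2<\infty\}$ and
\[
E=\{x:{\rm dist}(x_n,4^{-n}{\mathbb Z})<8^{-n}\hbox{ for infinitely many }n\}.
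\]
This set is $\gamma$-null by the Borel--Cantelli lemma, and it is unaffected by changes in finitely many coordinates. For $H_n=\mbr^n$, almost all its sections are therefore empty, and its Hausdorff--Gauss measure is $0$.

On almost every great circle, however, infinitely many of the coordinates oscillate with amplitude at least $1$. The slice of $E$ is then a dense $G_\delta$ subset of the circle, and is uncountable. The conclusion of Theorem \ref{T:main} with $m=1$ would force it to be countable.

In the same way, $E$ meets every line parallel to $u=(2^{-n})_{n\ge1}$ in a dense $G_\delta$ set. So the Hausdorff--Gauss measure of $E$ is infinite for any exhaustion with $H_1=\mbr u$. That measure thus depends on the exhaustion.

\section{Some Measure Theory and Approximations}\label{s:lemmas}

It remains to prove the three lemmas used in Section 5.

\subsection{Sets with one-dimensional slices}
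We use the classical structure theorem in the following form \cite[Theorem 18.1]{Mat}. A Borel set of $\sigma$-finite length in $\mbr^{m+1}$ is covered by countably many $C^1$ curves and a set that almost every affine hyperplane misses.

\begin{lemma}\label{L:finite}
Let $n>m$. Suppose that a Borel set $A\subset S^n$ meets almost every great $(m+1)$-sphere in a set of $\sigma$-finite length. Then $A$ is covered by countably many $(n-m)$-dimensional $C^1$ submanifolds and a set that almost every great $m$-sphere misses.
\end{lemma}

\begin{proof}
Central projection of an open hemisphere takes great spheres to affine planes and preserves null families of them. We may therefore work with $A\subset\mbr^n$ and affine planes.

Apply the classical theorem inside almost every $(m+1)$-plane $Q$. Almost every $m$-plane $\Pi\subset Q$ meets $A$ only at transversal intersections with countably many $C^1$ curves. In particular, $A\cap\Pi$ is countable for almost every $m$-plane $\Pi$ in $\mbr^n$. List its points by Borel maps $\tau_j(\Pi)$, defined on Borel sets.

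As $\Pi$ is translated inside $Q$, the point $\tau_j(\Pi)$ agrees with $C^1$ functions of the translation parameter on countably many Borel sets, up to a null set. Hence $t\mapsto\tau_j(\Pi+tb)$ is approximately differentiable at $0$, for almost every $\Pi$ in the domain of $\tau_j$ and almost every direction $b$.

It follows that, for almost every $m$-dimensional linear subspace $P$, the maps $P^\perp\ni w\mapsto\tau_j(P+w)$ have approximate partial derivatives along some basis, almost everywhere on their domains. They are then approximately differentiable almost everywhere there, and Lipschitz on countably many sets covering almost all of their domains \cite[3.1.4, 3.1.8]{Fed}.

Let $\nu_P$ be the sum, with weights $2^{-j}$, of the images of the Gaussian measure of $P^\perp$ under these maps. It has two properties:
\begin{itemize}
\item[(a)] it is equivalent to $\ch^{n-m}$ restricted to a countably $(n-m)$-rectifiable Borel set $R_P\subset A$;
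\item[(b)] a Borel subset of $A$ is $\nu_P$-null exactly when almost every translate of $P$ misses it.
\end{itemize}
For almost every $P'$, almost all tangent planes of $R_P$ are complementary to $P'$. By the area formula, every subset of $R_P$ of positive measure then has a projection along $P'$ of positive measure. Thus $\nu_P\ll\nu_{P'}$.

This relation is Borel in $(P,P')$, so it holds for almost every pair. Exchanging the roles of the two subspaces, we can fix $P$ such that $\nu_{P'}\ll\nu_P$ for almost every $P'$. By (b), almost every $m$-plane misses $A\setminus R_P$. The same is true of the $\ch^{n-m}$-null part of $R_P$ not covered by submanifolds.
\end{proof}

\subsection{Frames along a submanifold}
The next lemma is the qualitative content of the classical kinematic formula.

\begin{lemma}\label{L:frames}
Let $M\subset S^{2m}$ be an $m$-dimensional $C^1$ submanifold, and put $\mathcal F=\{W\in O(2m+1):We_0\in M\}$. For almost every $T\in O(2m+1)$, the sphere $TS^m$ is transversal to $M$. A Borel set $\mathcal N\subset\mathcal F$ is null in the manifold $\mathcal F$ if and only if
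\[
\int_{O(2m+1)}\ \sum_{a\in S^m:\,Ta\in M}\ \int_{\{O\in O(m+1):\,Oe_0=a\}}1_{\mathcal N}(TO)\,dO\,dT=0 .
\]
\end{lemma}

\begin{proof}
The manifold $\{(T,O):TOe_0\in M\}$ is diffeomorphic to $\mathcal F\times O(m+1)$ by $(T,O)\mapsto(TO,O)$. By $(T,O)\mapsto(T,Oe_0)$ it is also a bundle, with fiber $O(m)$, over
\[
\mathcal Y=\{(T,a)\in O(2m+1)\times S^m:Ta\in M\}.
\]
So $\mathcal N$ is null exactly when the inner integral vanishes almost everywhere on $\mathcal Y$.

The projection $\mathcal Y\to O(2m+1)$ is a $C^1$ map between manifolds of equal dimension. It is a local diffeomorphism precisely at the transversal intersections. In terms of $W=TO$, transversality means that the span of $We_1,\ldots,We_m$ is complementary to ${\rm Tan}(M,We_0)$. This holds for almost every $W\in\mathcal F$. Thus the critical set is null in $\mathcal Y$, and its image is null in $O(2m+1)$. Consequently a Borel subset of $\mathcal Y$ is null if and only if its projection is null. Both assertions follow.
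\end{proof}

\subsection{From great circles to Cameron--Martin directions}\label{ss:lusin}
Let $u:B\to\mbr^d$ be Borel, and write $x_\theta=x\cos\theta+z\sin\theta$. Call the pair $(x,z)$ \emph{tame} for $u$ if, for some $C$, the set
\[
\{\theta:|u(x_\theta)-u(x)|\le C|\theta|\}
\]
has density $1$ at $\theta=0$. This is a Borel condition. It holds whenever $u(x_\theta)$ is approximately differentiable at $0$.

\begin{lemma}\label{L:lusin}
Let $X$ be the set of $x$ for which $\gamma\{z:(x,z)\hbox{ is tame}\}>0$. Then almost all of $X$ is covered by countably many compact sets $K$, on each of which $u$ agrees with a Borel $H$-Lipschitz map $\tilde u:B\to\mbr^d$. For almost every $(x,z)\in K\times B$, the approximate derivative of $u(x_\theta)$ at $0$ exists and lies in the range of $D\tilde u(x)$.
\end{lemma}

\begin{proof}
For $n\geq2$ let $A_n(x)$ be the set of $z$ with the following property: for every $\delta\in(0,1/n]$, the inequality $|u(x_\theta)-u(x)|\le n\theta$ holds on a subset of $[\delta,2\delta]$ of length at least $3\delta/4$. These sets increase with $n$, and their union contains every $z$ for which $(x,z)$ is tame.

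Let $A$ range over a countable family of Borel sets of positive measure that is dense in the measure algebra of $\gamma$. Then $X$ is covered by the Borel sets
\[
X_{n,A}=\bigl\{x:|u(x)|\le n,\ \gamma(A\setminus A_n(x))\le\gamma(A)/20\bigr\}.
\]
We show that $u$ is $H$-Lipschitz on each of them.

By the Cameron--Martin formula and approximation of $A$ by cylinder sets, there is $\epsilon>0$ such that
\begin{equation}\label{E:shift}
\gamma\bigl((A+k)\setminus A\bigr)\le\frac{\gamma(A)}{10},\qquad|\gamma(A'+k)-\gamma(A')|\le\frac{\gamma(A)}{10}
\end{equation}
for all $k\in H$ with $|k|\le\epsilon$ and all Borel sets $A'$. Let $x$ and $x'=x+h$ lie in $X_{n,A}$, with $0\neq h\in H$, and put $\delta=|h|/\epsilon$. If $\delta>1/n$, then $|u(x')-u(x)|\le2n\le2n^2|h|/\epsilon$.

Suppose $\delta\le1/n$. The box $[\delta,2\delta]\times A$ has measure $\kappa=\delta\gamma(A)$. Its subset
\[
F_x=\{(\theta,z)\in[\delta,2\delta]\times A:|u(x\cos\theta+z\sin\theta)-u(x)|\le2n\delta\}
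\]
has measure greater than $0.7\kappa$, and so does $F_{x'}$. Now
\[
x'\cos\theta+z\sin\theta=x\cos\theta+(z+h\cot\theta)\sin\theta,
\]
and $|h\cot\theta|\le\epsilon$ on $[\delta,2\delta]$. By (\ref{E:shift}), the image of $F_{x'}$ under $(\theta,z)\mapsto(\theta,z+h\cot\theta)$ meets the box in measure greater than $0.5\kappa$. It therefore meets $F_x$. So there is a point of $B$ at which $u$ is within $2n\delta$ of both $u(x)$ and $u(x')$. In either case
\[
|u(x+h)-u(x)|\le C|h|,\qquad C=2n^2/\epsilon .
\]

By Lusin's theorem, almost all of $X_{n,A}$ is a countable union of compact sets $K$ on which $u$ is continuous. Extend each component of $u|_K$ by McShane's formula
\[
\tilde u_i(x)=\min\Bigl(n,\ \inf\{u_i(x+h)+C|h|:h\in H,\ x+h\in K\}\Bigr),
\]
where $\inf\emptyset=\infty$. This function is $H$-Lipschitz and agrees with $u_i$ on $K$. It is lower semicontinuous, hence Borel, because closed balls of $H$ are compact in $B$.

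For the last assertion, apply Lemma \ref{L:restrict} to $\tilde u$ with $k=1$. Along almost every great circle, $\tilde u(x_\theta)$ agrees almost everywhere with an absolutely continuous function. For almost every $\theta$ the derivative of that function is conditionally Gaussian with covariance $D\tilde u(x_\theta)D\tilde u(x_\theta)^*$, so it lies in the range of $D\tilde u(x_\theta)$. Almost every $\theta$ with $x_\theta\in K$ is a density point of the set of such $\theta$. The assertion therefore holds at almost every angle $\theta$ for which $x_\theta\in K$. By (\ref{E:rot}) its probability of failure does not depend on $\theta$, so it holds at $\theta=0$.
\end{proof}

\end{document}
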